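# Short Memory Forces Static Edges in Graphical Models for Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which Gaussian vector processes combine a sparse conditional independence graph (CIG) with a short autocovariance function (ACF). On locally tree-like graphs with all degrees at least three, these two properties force the edges to be essentially independent of frequency. If the ACF vanishes beyond lag $q$, the spectral zeros are simple, and the girth $g$ is at least five, the process is white noise filtered component by component. With no condition on the zeros and bounded degrees, all but a fraction $O(q/g)$ of the edges have exactly constant partial coherence. A quantitative version shows that strong frequency-dependent edges rule out faster-than-exponential ACF decay up to lags of order $g$. The main tool is a rank bound for arbitrary complex block matrices whose support has large girth.

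## 1. Introduction

Let $\mathbf x[n]\in\mathbb R^p$ be a stationary Gaussian process. Its CIG joins two components if they remain dependent given all the others, and it can be read off the zero pattern of the inverse spectral density matrix (SDM) [1]. Jung, Heckel, Bölcskei, and Hlawatsch [2] showed how to learn the CIG from few samples when it is sparse and the ACF is concentrated on few lags. Their method has one regression task per frequency, so that the strength of an edge may vary with frequency. The process in their simulations, however, is white noise passed through a short scalar filter, and its regression coefficients are the same at every frequency.

We ask how much choice there was. *Can a process have a sparse CIG and a short ACF while its edges depend on frequency?* The two assumptions interact, because one constrains the SDM and the other its inverse.

Later work on estimation likewise combines sparsity with ACF decay [3, 4]. Parametric models control the graph through an autoregressive part [5], possibly accompanied by a scalar moving-average part [6]; see also [7]. Peruzzi [8] studies SDMs that factor into a frequency-dependent diagonal part and a constant matrix. There the factorization is a modeling choice, whereas here it will be a conclusion. We know of no earlier result deriving it from sparsity and finite memory.

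**Contributions:** We answer the question for locally tree-like graphs of minimum degree at least three. Theorem 3.1 classifies the finite-memory processes with simple spectral zeros. Our main result, Theorem 5.3, covers all finite-memory processes, with a bound that depends on neither the conditioning of the SDM nor the strength of the edges. Theorem 6.1 allows a small ACF tail.

The tool behind Theorem 5.3 is Proposition 4.1, an approximate König theorem for the rank of a complex block matrix. Its closest predecessors are the rank bounds for design matrices [9, 10], from which we take the idea of rescaling the blocks, and Friedman's theory of sheaves on graphs [11]. For a square matrix with regular support and no 4-cycles, the design bound of [10] gives about half of full rank. Friedman obtains an exact formula for a fixed sheaf, pulled back to a cover of large girth and twisted generically. Our bound approaches full rank as the girth grows, uniformly over all entries and block sizes.

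**Outline:** Section 2 sets up the problem and Section 3 treats simple zeros. Section 4 proves the rank bound. Sections 5 and 6 give guarantees for finite and nearly finite memory. Section 7 contains examples that delimit the results.

## 2. Problem Formulation

Let $\mathbf x[n]$ be real, zero-mean, stationary, and Gaussian, with summable ACF $R[m]=\mathrm E\{\mathbf x[m]\mathbf x^T[0]\}$ and SDM $S(\theta)=\sum_mR[m]e^{-\mathrm j2\pi\theta m}$. As in [2], we assume
$$AI\preceq S(\theta)\preceq BI\quad\text{for all }\theta,\qquad 0<A\le B<\infty. \tag{1}$$
The CIG $\mathcal G=([p],E)$ contains $\{k,l\}$, $k\ne l$, exactly when $[S^{-1}(\theta)]_{kl}$ is not identically zero [1]. We write $\mathcal N(k)$ for the neighborhood of $k$, $d_k$ for its degree, and $s$ for an upper bound on the degrees. The girth is the length of a shortest cycle.

The regression coefficients and the squared partial coherence are
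$$\beta_{kl}(\theta):=-\frac{[S^{-1}(\theta)]_{kl}}{[S^{-1}(\theta)]_{kk}},\qquad \gamma_{kl}(\theta):=\beta_{kl}(\theta)\beta_{lk}(\theta)\in[0,1).$$
Up to conjugation, the $\beta_{kl}$ are the unknowns of the multitask problem in [2]. We call an edge *static* if $\gamma_{kl}$ is constant. A static edge appears in the support of $S^{-1}(\theta)$ at every frequency.

The basic example is $x_k=\varphi_k*e_k$, where $\mathbf e[n]$ is white with arbitrary nonsingular covariance and the $\varphi_k$ are invertible scalar filters. In terms of transfer functions, $\beta_{kl}$ is then a constant times $\varphi_k/\varphi_l$, so all edges are static.

The process has *memory $q\ge1$* if $R[m]=0$ for $|m|>q$. In this case we put
$$P(z):=\sum_{|m|\le q}R[m]z^{q-m},\qquad K(z):=P(z)^{-1}.$$
The entries of $P$ are real polynomials of degree at most $2q$, and $P(z)^T=z^{2q}P(1/z)$. At $z=e^{\mathrm j2\pi\theta}$ we have $P(z)=z^qS(\theta)$. Hence the rational function $K_{kl}$ is nonzero exactly when $k=l$ or $\{k,l\}\in E$. By (1), every principal submatrix of $P$ or $K$ is nonsingular over $\mathbb C(z)$.

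## 3. Processes with Simple Spectral Zeros

A process of memory $q$ has *simple spectral zeros* if $\det P$ has $2pq$ distinct nonzero roots. This is the generic case among unconstrained processes of memory $q$.

Consider node sets $I,J$ with $|I|,|J|\ge2$ such that every $k\in I$ and $l\in J$ are equal or adjacent. Let $\kappa$ be the largest number of pairs $(k,l)$, $k\neq l$, in such a product $I\times J$. If the girth is at least five, the only possibility is that $I=J$ is an edge, so $\kappa=2$. A periodic grid of dimension at least two and side at least five has $\kappa=4$.

**Theorem 3.1.** *Let $\mathbf x[n]$ have memory $q$ and simple spectral zeros, and suppose $d_k>\max\{\kappa,2\}$ for all $k$. Then $x_k=\varphi_k*e_k$, where the $\varphi_k$ are real filters of length $q+1$ and $\mathbf e[n]$ is white Gaussian noise with the same CIG.*

*Proof.* At each root $w$ of $\det P$, the matrix $K$ has a simple pole with rank-one residue $uv^T$, where $P(w)u=0$ and $v^TP(w)=0$. Let $I,J$ be the supports of $u,v$. Every $k\in I$ and $l\in J$ are equal or adjacent. We sort the roots into three types:

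1. $I=\{k\}$, so that column $k$ of $P(w)$ vanishes. Let $n_k$ count these roots.
2. $|I|\ge2$ and $J=\{k\}$, so that row $k$ of $P(w)$ vanishes. Let $n_k'$ count these roots.
3. $|I|,|J|\ge2$. Let $n_0$ count these roots.

Roots counted by $n_k$ or $n_k'$ are roots of $P_{kk}$. Thus $\delta_k:=2q-n_k-n_k'\ge0$, and $n_0=\sum_k\delta_k$.

The coefficient of $z^{2q}$ in $P$ is nonsingular, so $K(z)=O(z^{-2q})$ at infinity. Every nonzero entry of $K$ therefore has at least $2q$ poles. For an ordered edge $(k,l)$, at most $n_k+n_l'$ of these are of the first two types. A root of the third type is a pole of at most $\kappa$ off-diagonal entries. Summing over ordered edges gives
$$\sum_kd_k\delta_k=\sum_{(k,l)}(2q-n_k-n_l')\le\kappa n_0=\kappa\sum_k\delta_k .$$
Hence all $\delta_k$ vanish and $n_0=0$. Each ordered edge now satisfies $n_k+n_l'\ge2q=n_l+n_l'$, so $n_k$ is constant on connected components.

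Let $Q_k$ and $Q_k'$ be the monic polynomials whose roots are those counted by $n_k$ and $n_k'$. Then $Q_k'Q_l$ divides $P_{kl}$. Within a component this divisor has degree $2q$, and between components $P_{kl}=0$. Thus
$$P_{kl}=C_{kl}\,Q_k'Q_l\quad\text{with constants }C_{kl}.$$

These $2p$ polynomials have disjoint root sets. Each row and column of $P$ has at least two nonzero entries, since no node is isolated. Consequently, column $k$ vanishes exactly at the roots of $Q_k$, and row $k$ exactly at those of $Q_k'$.

As $P$ is real, so are $Q_k$ and $Q_k'$. As $P(z)^T=z^{2q}P(1/z)$, their root sets are reciprocal, and both have degree $q$. With $\varphi_k(z):=z^{-q}Q_k'(z)$ we obtain
$$z^{-q}P(z)=\operatorname{diag}(\varphi_k(z))\;C'\;\operatorname{diag}(\varphi_k(1/z))$$
for a real constant matrix $C'$. By (1), no $\varphi_k$ vanishes on the unit circle and $C'$ is positive definite. Filtering each $x_k$ by $1/\varphi_k$ gives the required white process. ∎

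The theorem covers all graphs of girth at least five and minimum degree at least three, as well as the periodic grids above in dimension at least three. At a multiple zero, the residue of $K$ can have large rank and can involve every edge. To count poles in that case, we need a lower bound on the rank that survives arbitrary cancellations.

## 4. A Rank Bound

Let $M=(M_{ab})$ be a complex block matrix. Its *support graph* is the bipartite graph joining block row $a$ to block column $b$ when $M_{ab}\ne0$. A *cover* consists of subspaces $U_a$ of the target spaces and $Z_b$ of the source spaces such that $M_{ab}Z_b\subseteq U_a$ for all $a,b$. Its size is
$$\sum_a\dim U_a+\sum_b\operatorname{codim}Z_b .$$
Let $\nu(M)$ be the minimum size of a cover. Clearly $\operatorname{rank}M\le\nu(M)$. For scalar blocks, König's theorem identifies $\nu(M)$ with the matching number of the support graph.

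**Proposition 4.1.** *Let $r$ be a positive integer. If the support graph has no cycle of length at most $2r$, then*
$$\operatorname{rank}M\ge(1-8/r)\,\nu(M).$$

The proof uses the resolvent recursion on trees, which was applied to ranks of random graphs in [12]. We let this recursion choose the scaling of the blocks.

*Proof.* Assume $r>8$ and put $L:=r/2$. Let $H=\begin{pmatrix}0&M\\M^*&0\end{pmatrix}$, with blocks indexed by all nodes of the support graph.

*Step 1: Scaling.* Fix $\tau>0$. We seek matrices $Y_{ab}$, one for each ordered pair of adjacent nodes, such that
$$Y_{ab}=H_{ab}\Big(X_b+\sum_{c\ne a}Y_{bc}\Big)^{-1}H_{ba},\qquad X_a:=\tau I+\frac1{L-1}\sum_bY_{ab}.$$
The right-hand side defines a continuous self-map of the compact convex set $0\preceq Y_{ab}\preceq\tau^{-1}H_{ab}H_{ba}$. Brouwer's theorem gives a solution. Set
$$\hat H_{ab}:=X_a^{-1/2}H_{ab}X_b^{-1/2},\quad \hat Y_{ab}:=X_a^{-1/2}Y_{ab}X_a^{-1/2},\quad T_a:=I+\sum_b\hat Y_{ab}.$$
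Then $T_a=LI-(L-1)\tau X_a^{-1}\preceq LI$, and
$$\hat Y_{ab}=\hat H_{ab}(T_b-\hat Y_{ba})^{-1}\hat H_{ba},\qquad \sum_b\hat H_{ab}\hat H_{ba}\preceq L\sum_b\hat Y_{ab}\preceq L^2I. \tag{2}$$

*Step 2: Extracting a cover.* Let $N_0$ be the order of $H$ and $\omega:=\tau^{-1/(2N_0+1)}$, with $\tau<1$. For $\xi>0$, put $\xi_a=\xi$ at row nodes and $\xi_a=1/\xi$ at column nodes. We can choose $\xi\in[\tau^{1/2},\tau^{-1/2}]$ so that no $X_a$ has an eigenvalue in $(\xi_a/\omega,\xi_a\omega)$. Indeed, the excluded values of $\log\xi$ have measure at most $2N_0\log\omega<\log(1/\tau)$.

Let $\Pi_a$ be the spectral projection of $X_a$ for eigenvalues above $\xi_a$. For adjacent $a,b$ we have $\xi_a\xi_b=1$, and hence
$$\|\Pi_a\hat H_{ab}\Pi_b\|\le\|H_{ab}\|/\omega,\qquad \|(I-\Pi_a)H_{ab}(I-\Pi_b)\|\le L/\omega .$$
Also $\|(LI-T_a)\Pi_a\|\le L\tau^{1/2}$.

Let $\tau\to0$ along a sequence on which the bounded matrices $\hat H,\hat Y,T,\Pi$ converge, and keep the same symbols for the limits. Relations (2) persist, since $T_b-\hat Y_{ba}\succeq I$. Moreover, $T_a\Pi_a=L\Pi_a$.

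Let $\hat M$ be the upper right part of $\hat H$. Let $\Pi_{\rm R}$ and $\Pi_{\rm C}$ be the direct sums of the projections at row nodes and at column nodes. Then
$$\Pi_{\rm R}\hat M\Pi_{\rm C}=0,\qquad (I-\Pi_{\rm R})M(I-\Pi_{\rm C})=0. \tag{3}$$
The second identity exhibits a cover, so $\operatorname{rank}\Pi_{\rm R}+\operatorname{rank}\Pi_{\rm C}\ge\nu(M)$. Rank cannot increase in a limit, so $\operatorname{rank}\hat M\le\operatorname{rank}M$.

*Step 3: A local test vector.* Let $Q$ be the orthogonal projection onto $\ker\hat H$. Fix a node $o$ and a unit vector $y$ in the range of $\Pi_o$. We claim that
$$\|Qy\|^2\le8/r. \tag{4}$$

The ball of radius $r$ about $o$ is a tree, which we root at $o$. Define $\psi$ to be zero outside the ball, and put
$$\psi_o:=T_o^{-1}y=y/L,\qquad \psi_b:=-\mathrm j\,(T_b-\hat Y_{ba})^{-1}\hat H_{ba}\psi_a$$
whenever $b$ is a child of $a$. By (2), $\mathrm j\hat H_{ab}\psi_b=\hat Y_{ab}\psi_a$. It follows that $(I+\mathrm j\hat H)\psi$ agrees with $y$ at all nodes of depth less than $r$. Furthermore,
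$$\psi_a^*\hat Y_{ab}\psi_a=\psi_b^*(T_b-\hat Y_{ba})\psi_b=\|\psi_b\|^2+\sum_{c\ne a}\psi_b^*\hat Y_{bc}\psi_b .$$
Telescoping down the tree gives $\|\psi\|^2\le\psi_o^*T_o\psi_o=1/L$.

Let $\chi$ multiply the block at $a$ by $\max\{0,1-\operatorname{dist}(o,a)/r\}$. Then $\hat H\chi-\chi\hat H=(D-D^*)/r$, where $D$ consists of the blocks $\hat H_{ba}$ leading from a parent $a$ to a child $b$. The matrix $D^*D$ is block diagonal, so $\|D\|\le L$ by (2). Applying $Q$ to
$$(I+\mathrm j\hat H)\chi\psi=y+\mathrm j(\hat H\chi-\chi\hat H)\psi$$
yields $\|Qy\|\le(1+2L/r)\|\psi\|\le2/\sqrt L$. This is (4).

*Step 4: Counting dimensions.* Summing (4) over orthonormal bases gives
$$\dim(\ker\hat H\cap\operatorname{range}\Pi_{\rm R})\le\operatorname{tr}(Q\Pi_{\rm R})\le(8/r)\operatorname{rank}\Pi_{\rm R}.$$
Thus $\operatorname{rank}(\Pi_{\rm R}\hat M)\ge(1-8/r)\operatorname{rank}\Pi_{\rm R}$, and likewise $\operatorname{rank}(\hat M\Pi_{\rm C})\ge(1-8/r)\operatorname{rank}\Pi_{\rm C}$. By (3) and the Frobenius rank inequality, $\operatorname{rank}\hat M$ is at least the sum of these two ranks. ∎

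## 5. Guarantees for Finite Memory

Throughout this section, the process is described by three parameters.

- *Memory $q$:* $R[m]=0$ for $|m|>q$.
- *Degree $s$:* $3\le d_k\le s$ for every node.
- *Short cycles $(g,t)$:* deleting some $t$ edges leaves no cycle shorter than $g$, where $g\ge3$.

Proposition 4.1 does not apply to $K$ directly, since each edge forms a 4-cycle of the support graph with two diagonal entries. We therefore rewrite $K$ on the node–edge incidence graph. To each node $k$ we attach the $d_k$-dimensional $\mathbb C(z)$-space
$$V_k:=\Big\{\big(u_k,(c_{kl})_{l\in\mathcal N(k)}\big):\ K_{kk}u_k+\sum_lc_{kl}=0\Big\}.$$
To each edge $e=\{k,l\}$ we attach $V_e:=\mathbb C(z)^2$, with coordinates $f_{kl},f_{lk}$. Define $\Phi:\bigoplus_kV_k\to\bigoplus_eV_e$ by
$$f_{kl}=K_{kl}u_l-c_{kl}. \tag{5}$$
Its block $\Phi_{ek}:V_k\to V_e$ is the surjection $(f_{kl},f_{lk})=(-c_{kl},K_{lk}u_k)$. Since $\sum_lf_{kl}=(Ku)_k$, the map $\Phi$ is injective. Both sides have dimension $2|E|$, so it is bijective.

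We keep track of poles with vector bundles on the Riemann sphere. For $w\in\mathbb C\cup\{\infty\}$, let $\mathcal O_w$ be the ring of rational functions finite at $w$. A *bundle* $\Lambda$ on a finite-dimensional $\mathbb C(z)$-space assigns to each $w$ the $\mathcal O_w$-span $\Lambda_w$ of a basis, with one basis serving for all but finitely many $w$.

The splitting theorem [13] provides a basis $(v_i)$ and integers $(n_i)$, the latter unique up to order, such that
$$\Lambda_w=\bigoplus_i\mathcal O_wv_i\quad(w\ne\infty),\qquad \Lambda_\infty=\bigoplus_iz^{n_i}\mathcal O_\infty v_i .$$
We call the $n_i$ the *indices* and set $\deg\Lambda:=\sum_in_i$. The bundle on $\mathbb C(z)$ with basis $1$ and index $n$ is $\mathcal O(n)$, and $\mathcal O:=\mathcal O(0)$. We use two standard facts.

- **(B1)** If $\Lambda'\subseteq\Lambda$ are bundles on the same space, then $\deg\Lambda-\deg\Lambda'=\sum_w\dim_{\mathbb C}\Lambda_w/\Lambda'_w$.
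- **(B2)** If a linear map sends a bundle $\Lambda$ into a bundle $\Lambda'$, its $(i',i)$ entry in splitting bases is a polynomial of degree at most $n'_{i'}-n_i$. In particular, this entry is zero if $n'_{i'}<n_i$.

Finite memory and large girth enter only through the next lemma.

**Lemma 5.1.** *There are bundles $\Lambda_k$ on $V_k$ and $\Lambda_e$ on $V_e$ such that $\Phi_{ek}\Lambda_k\subseteq\Lambda_e$ and*
$$\Delta:=\sum_e\deg\Lambda_e-\sum_k\deg\Lambda_k\le4q(s+1)\Big(\frac{8|E|}{g-1}+t\Big).$$

*Proof.* For each ordered edge, let $\mathcal J_{kl}:=\mathcal O+K_{kl}\mathcal O(2q)$. The nonzero part of row $k$ of $K$ is a row of the inverse of the principal submatrix of $P$ on $\mathcal N(k)\cup\{k\}$. Let $D_k$ be the determinant of that submatrix. By Cramer's rule, $\mathcal J_{kl}\subseteq D_k^{-1}\mathcal O(2q(d_k+1))$. Hence
$$\sum_w\dim\mathcal J_{kl,w}/\mathcal O_w=\deg\mathcal J_{kl}\le2q(s+1). \tag{6}$$

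Put $\mathcal J_e:=\mathcal J_{kl}\oplus\mathcal J_{lk}$. Let $\mathcal A_k$ be the bundle on $V_k$ defined by $u_k\in\mathcal O(2q)_w$ and $c_{kl}\in\mathcal J_{kl,w}$. Then
$$\mathcal O^{2|E|}\subseteq\Phi\Big(\bigoplus_k\mathcal A_k\Big)\subseteq\bigoplus_e\mathcal J_e. \tag{7}$$
The second inclusion follows from (5). For the first, suppose all $f_{kl}\in\mathcal O_w$. Then $u=P\cdot(\sum_lf_{kl})_k$ has entries in $\mathcal O(2q)_w$, and $c_{kl}=K_{kl}u_l-f_{kl}\in\mathcal J_{kl,w}$.

Let $\mathfrak m_w$ be the maximal ideal of $\mathcal O_w$. Take the least $N_w\ge0$ such that $\mathfrak m_w^{N_w}\mathcal J_{e,w}\subseteq\mathcal O_w^2$ for all $e$. It is zero for all but finitely many $w$. The map $\Phi$ induces a finite complex block matrix
$$M_w:\ \bigoplus_k\mathcal A_{k,w}/\mathfrak m_w^{N_w}\mathcal A_{k,w}\longrightarrow\bigoplus_e\mathcal J_{e,w}/\mathcal O_w^2 .$$
By (7) and (B1), $\sum_w\operatorname{rank}M_w=\sum_k\deg\mathcal A_k$.

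We next find a minimum cover of $M_w$ consisting of $\mathcal O_w$-submodules, using the lattice property of optimal subspaces (cf. [11]). The sum and the intersection of two covers are covers, and their two sizes have the same total as the two original sizes. Thus there is a unique largest minimum cover under inclusion. Multiplication by a unit of $\mathcal O_w$ permutes the minimum covers and so fixes this one. Every element of $\mathcal O_w$ is a difference of two units, so the subspaces of this cover are submodules.

Let $\Lambda_{k,w}\subseteq\mathcal A_{k,w}$ and $\Lambda_{e,w}\subseteq\mathcal J_{e,w}$ be their preimages. These define bundles with $\Phi_{ek}\Lambda_k\subseteq\Lambda_e$, and (B1) gives
$$\Delta=\sum_w\big(\nu(M_w)-\operatorname{rank}M_w\big).$$

Delete from $M_w$ the block rows of the $t$ exceptional edges. This lowers $\nu$ by at most the number of deleted scalar rows and does not raise the rank. The remaining support graph has no cycle shorter than $2g$, so Proposition 4.1 applies with $r=g-1$. Since $\nu$ never exceeds the number of scalar rows,
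$$\nu(M_w)-\operatorname{rank}M_w\le\frac8{g-1}\,\#\{\text{scalar rows}\}+\#\{\text{deleted scalar rows}\}.$$
By (6), each edge contributes at most $4q(s+1)$ scalar rows over all $w$. Summing over $w$ finishes the proof. ∎

We now show that a small $\Delta$ forces the indices to agree near most nodes. Call a family $W$ of subspaces $W_k\subseteq V_k$, $W_e\subseteq V_e$ *compatible* if $\Phi_{ek}W_k\subseteq W_e$ whenever $k\in e$. Put
$$\operatorname{def}W:=\sum_e\dim W_e-\sum_k\dim W_k .$$
A node $k$ is *pure* if $W_k$ and the spaces $W_e$, $e\ni k$, are either all zero or all equal to their ambient spaces.

**Lemma 5.2.** *For a compatible family $W$, at most $(3s+1)\operatorname{def}W$ nodes are not pure.*

*Proof.* For $e=\{k,l\}$, call the line $\{f_{lk}=0\}\subset V_e$ the *axis of $k$*. Let $m_k$ count the edges at $k$ for which $W_e$ contains the axis of $k$. Call $e$ *oblique* if $W_e$ is a line other than the two axes, and let $o$ count the oblique edges. Then $\sum_e\dim W_e=\sum_km_k+o$.

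Call $k$ *active* if $u_k$ does not vanish identically on $W_k$. In that case, every $W_e$ at $k$ contains a vector off the axis of $k$. On an edge not counted by $m_k$, the coordinate $c_{kl}$ is therefore a fixed multiple of $u_k$ on $W_k$. The equation defining $V_k$ now gives
$$\dim W_k\le\max\{m_k,1\}\qquad(k\text{ active}).$$
If $k$ is inactive, then $c_{kl}=0$ on $W_k$ for each edge not counted by $m_k$. Hence
$$\dim W_k\le\max\{m_k-1,0\}\qquad(k\text{ inactive}).$$

Let $\sigma$ be the total slack in these inequalities. Let $Z$ be the set of active nodes with $m_k=0$, and $I$ the set of inactive nodes with $m_k\ge1$. Then
$$\operatorname{def}W=x+|I|+\sigma,\qquad x:=o-|Z|. \tag{8}$$
If $W_e$ equals the axis of $l$, then $l\in I$, so there are at most $s|I|$ such *axial* edges. An edge $\{k,l\}$ with $k\in Z$ is either oblique or has $W_e$ equal to the axis of $l$. In the latter case, $c_{kl}=0$ on $W_k$.

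We claim that $x\ge0$. Let $T$ be a connected component of the subgraph induced on $Z$. All its internal edges are oblique. Suppose that it meets fewer than $|T|$ oblique edges. Then it is a tree, and no oblique edge leaves it.

Each $W_k$, $k\in T$, is a line that maps onto the adjacent lines $W_e$. Proceeding along the tree, we can choose nonzero vectors in these $W_k$ whose images cancel on every internal edge. By (5), $c_{kl}=K_{kl}u_l$ on internal edges, while $c_{kl}=0$ on edges leaving $T$. Thus $K_{TT}u_T=0$ with $u_T\ne0$, contradicting the nonsingularity of $K_{TT}$. Distinct components meet disjoint sets of edges, so the claim follows.

Counting the edges at nodes of $Z$, and using $d_k\ge3$, gives
$$3|Z|\le2o+s|I|=2|Z|+2x+s|I|.$$
Hence $o=|Z|+x\le3x+s|I|$.

Finally, a node is pure if it lies outside $I$, has no slack, and meets no oblique or axial edge. Each axial edge has an endpoint in $I$. The number of remaining nodes is therefore at most
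$$|I|+\sigma+2o+s|I|\le\sigma+6x+(3s+1)|I|,$$
and (8) completes the proof. ∎

Together, the two lemmas give our main result.

**Theorem 5.3.** *Let $\mathbf x[n]$ satisfy (1) and have memory $q$. Suppose that its CIG has all degrees in $[3,s]$ and that deleting $t$ edges leaves no cycle shorter than $g\ge3$. Then there are nonzero rational functions $a_1,\dots,a_p$, constants $b_{kl}$, and a set $\mathcal B\subseteq[p]$ with*
$$|\mathcal B|\le12\,q\,(s+1)^3\Big(\frac{8|E|}{g-1}+t\Big)$$
*such that, as rational functions of $z=e^{\mathrm j2\pi\theta}$,*
$$\beta_{kl}=b_{kl}\,\frac{a_k}{a_l}\qquad\text{for all }k\notin\mathcal B,\ l\in\mathcal N(k). \tag{9}$$
*In particular, every edge with both endpoints outside $\mathcal B$ is static.*

*Proof.* Fix splitting bases for the bundles of Lemma 5.1. For $n\in\mathbb Z$, let $W^{(n)}$ be spanned, in each space, by the basis vectors of index at least $n$. By (B2), this family is compatible. The node spaces and the edge spaces have the same total dimension, so
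$$\sum_{n\in\mathbb Z}\operatorname{def}W^{(n)}=\Delta .$$
Call a node *flat* if it is pure for every $W^{(n)}$. By Lemma 5.2, at most $(3s+1)\Delta$ nodes are not flat. Let $\mathcal B$ consist of these nodes and their neighbors. Lemma 5.1 gives the stated bound on $|\mathcal B|$.

Call a linear form or map *constant* if its coefficients in the splitting bases lie in $\mathbb C$. At a flat node $k$, all indices of $\Lambda_k$ and of the adjacent $\Lambda_e$ coincide. By (B2), each $\Phi_{ek}$ is constant.

For $e=\{k,l\}$, the rows of $\Phi_{ek}$ span the same space of forms as $u_k$ and $c_{kl}$. Since $d_k\ge3$, the forms $u_k,c_{kl},c_{kl'}$ are independent for $l\ne l'$. The row spaces belonging to two edges at $k$ thus intersect in the span of $u_k$. Both have constant bases, and hence so does their intersection. Therefore
$$u_k=a_k\lambda_k$$
for a constant form $\lambda_k$ and a nonzero rational function $a_k$. At nodes that are not flat, set $a_k=1$.

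Next, $f_{lk}\circ\Phi_{ek}=K_{lk}a_k\lambda_k$, and $\Phi_{ek}$ has a constant right inverse. Thus $f_{lk}/(K_{lk}a_k)$ is a constant form on $V_e$ whenever $k$ is flat.

Now let $k\notin\mathcal B$, so that $k$ and all its neighbors are flat. Applying the last statement at each neighbor $l$, and using $c_{kl}=-f_{kl}\circ\Phi_{ek}$, shows that $\eta_l:=c_{kl}/(K_{kl}a_l)$ is a constant form on $V_k$. The equation defining $V_k$ becomes
$$K_{kk}a_k\,\lambda_k+\sum_{l\in\mathcal N(k)}K_{kl}a_l\,\eta_l=0 .$$
These $d_k+1$ constant forms span a space of dimension $d_k$. Their linear relation is therefore unique up to scale and can be taken to have constant coefficients. Hence $K_{kl}a_l/(K_{kk}a_k)$ is constant, which is (9). If also $l\notin\mathcal B$, then $\gamma_{kl}=b_{kl}b_{lk}$. ∎

Theorem 5.3 says that, outside $\mathcal B$, the regression tasks of [2] all have the same solution once each component is rescaled by its own function of frequency. A single frequency sample of $S^{-1}$ reveals all but at most $s|\mathcal B|$ edges.

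As a special case, take a uniformly random $s$-regular graph with $s\ge3$ fixed, and let $g=\lfloor\frac12\log_{s-1}p\rfloor$. The usual first-moment count gives $O(\sqrt p)$ cycles shorter than $g$ in expectation. So we may take $t\le p^{2/3}$ with probability tending to one. On this event, *every* process of memory $q$ with this CIG has at most $O(qp/\log p)$ nonstatic edges. Making a fixed fraction of the edges depend on frequency requires memory of order at least $\log p$.

## 6. Guarantees for Nearly Finite Memory

We now drop the assumption of finite memory. Write $\|\cdot\|_\infty$ for the largest modulus of a matrix entry, and let
$$\varepsilon_q:=\sum_{|m|>q}\|R[m]\|_\infty .$$
This is an ACF moment in the sense of [2], with an indicator as weight function. Let $\mathcal M(s,\rho,\mu,A,B)$ be the class of processes satisfying (1) and the following conditions.

- *Degree:* $3\le d_k\le s$ for all $k$.
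- *Edge strength:* $\gamma_e(\theta)\ge\rho^2$ for every edge $e$ and every $\theta$, where $\rho>0$.
- *ACF moment:* $\sum_m|m|\,\|R[m]\|_\infty\le\mu$.

**Theorem 6.1.** *There is a constant $C$, depending only on $s,\rho,\mu,A,B$, with the following property. For every process in $\mathcal M$ whose CIG has girth $g$, every $q\ge1$ with $\varepsilon_q<1$, and all $\theta,\theta'$,*
$$\frac1{|E|}\sum_{e\in E}|\gamma_e(\theta)-\gamma_e(\theta')|\le C\left(\frac{q}{\min\{g,\log(1/\varepsilon_q)\}}\right)^{1/2}. \tag{10}$$

*Proof.* All constants below depend only on the class parameters. Put $n:=\min\{g,\log(1/\varepsilon_q)\}$ and $\ell:=\lfloor c_0n\rfloor$, with $c_0\le1/8$ a small constant. We may assume that $n/q$ exceeds a large constant, since (10) is otherwise trivial. In particular, $\ell\ge q$.

*Step 1: Comparison with a tree.* The ball of radius $\lfloor g/2\rfloor-1$ about a node $k_0$ induces a tree. Let $S'$ be the inverse of the corresponding principal submatrix of $S^{-1}$. It also satisfies (1).

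The series $S=A\sum_{i\ge0}(I-AS^{-1})^i$ and its analogue for $S'$ converge geometrically. For nodes $k,l$ within distance $g/4$ of $k_0$, their terms of order $i\le g/4-2$ have the same $(k,l)$ entry. Hence, uniformly in frequency,
$$|S_{kl}-S'_{kl}|\le Ce^{-cg}. \tag{11}$$

For $e=\{k,l\}$, let $\zeta_e:=|S_{kl}|/\sqrt{S_{kk}S_{ll}}$ be the ordinary coherence, and define $\zeta_e'$ in the same way from $S'$. We use two standard identities for Gaussian models on a tree [14]. The coherence of two nodes is the product of the edge coherences along the path between them. Also, with $v_e:=\zeta_e'^2/(1-\zeta_e'^2)$,
$$\gamma_{kl}=\frac{v_{kl}(1+v_{kl})}{\big(1+\sum_{e\ni k}v_e\big)\big(1+\sum_{e\ni l}v_e\big)}\le\zeta_{kl}'^2. \tag{12}$$
By (1) and (12), $\rho^2\le\zeta_e'^2\le1-A/B$. By (11), $\zeta_e\ge\rho/2$ on every edge.

Put $f_e:=\log\zeta_e(\theta)-\log\zeta_e(\theta')$. On this range, (12) is a Lipschitz function of the logarithms of at most $2s$ coherences. Taking $k_0$ to be an endpoint of each edge in turn, we obtain
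$$\sum_e|\gamma_e(\theta)-\gamma_e(\theta')|\le C\sum_e|f_e|+C|E|e^{-cg}. \tag{13}$$

*Step 2: Sums along paths.* Take a path $k_0,\dots,k_\ell$, and let $\Psi$ be the sum of $\log\zeta_e$ over its edges. By Step 1,
$$\Psi=\log|S'_{k_0k_\ell}|+O(1),\qquad |S'_{k_0k_\ell}|\ge A\rho^\ell .$$
Let $T$ be the Fourier series of $S_{k_0k_\ell}$ truncated to $|m|\le q$. For $c_0$ small enough,
$$|T-S'_{k_0k_\ell}|\le\varepsilon_q+Ce^{-cg}\le A\rho^\ell/2 .$$
Thus $\Psi=\log|T|+O(1)$.

Up to a constant, $\log|T|$ is a sum of at most $2q$ functions $\vartheta\mapsto\log|1-we^{\pm\mathrm j2\pi\vartheta}|$ with $|w|\le1$. Each has mean zero and is at most $\log2$, so its $L^1$ norm is at most $2\log2$. Therefore $\int_0^1|\Psi-\Psi_0|\le Cq$ for some number $\Psi_0$.

The entries of $S$ are $2\pi\mu$-Lipschitz, so $\Psi$ is $C\ell$-Lipschitz. Averaging over intervals of length $\sqrt{q/\ell}$ gives $\sup|\Psi-\Psi_0|\le C\sqrt{q\ell}$. Consequently, every path of length $\ell$ satisfies
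$$\Big|\sum_{e\in\text{path}}f_e\Big|\le C\sqrt{q\ell}. \tag{14}$$

*Step 3: Averaging over paths.* Choose edge weights $y_e\in[2/3,4/3]$. Since all degrees are at least three, no weight exceeds half the total weight at either endpoint. At each node, arrange the incident weights as consecutive arcs filling a circle, and pair antipodal points. This gives a symmetric nonnegative table $(y_{ee'})$ with zero diagonal and row sums $y_e$.

Consider the walk that, after arriving along $e$, leaves along $e'$ with probability $y_{ee'}/y_e$. It never backtracks, so any $\ell<g$ steps form a path. The distribution on directed edges proportional to $y_e$ is stationary. Averaging (14) over the stationary walk yields
$$\Big|\sum_ey_ef_e\Big|\le C|E|\sqrt{q/\ell}.$$
Apply this with $y_e=1\pm\frac13\operatorname{sign}f_e$ and subtract. We get $\sum_e|f_e|\le C|E|\sqrt{q/\ell}$, and (13) gives (10). ∎

Suppose the left-hand side of (10) is at least $\eta>0$ for some pair of frequencies. The theorem then gives
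$$\varepsilon_q\ge\exp\big(-(C/\eta)^2q\big)\qquad\text{for all }1\le q<(\eta/C)^2g .$$
In this range of lags, frequency-dependent edges prevent the ACF from decaying faster than exponentially.

## 7. Examples

Below, $G$ denotes the adjacency matrix of a graph of maximum degree $s$.

**Degree two is not enough.** Let $p\ge5$ and $x_k-\frac12x_{k+1}=w_k$, with indices modulo $p$. Take independent $w_k$ with spectra $\sigma_k=1+\alpha_k\cos2\pi\theta$, for distinct $\alpha_k\in(0,1)$. The process has memory one and simple spectral zeros, and its CIG is the cycle of length $p$. We have
$$[S^{-1}]_{kk}=\frac1{\sigma_k}+\frac1{4\sigma_{k-1}},\qquad [S^{-1}]_{k,k+1}=-\frac1{2\sigma_k}.$$
As a rational function of $\cos2\pi\theta$, $\gamma_{k,k+1}$ is nonzero but vanishes at the root of $\sigma_{k-1}$. No edge is static, however large the girth.

**Multiple zeros matter at small girth.** Suppose $G$ has $q+1$ distinct eigenvalues, and let $\pi_G$ be its minimal polynomial. With $\lambda=s+2+\cos2\pi\theta$, put
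$$S=\pi_G(\lambda)(\lambda I-G)^{-1}.$$
This matrix is positive definite and is a polynomial of degree $q$ in $\lambda$. The process has memory $q$, and $\gamma_e=\lambda^{-2}$ on every edge. The Petersen graph gives $q=2$ at girth five, so Theorem 3.1 needs its hypothesis on the zeros.

**Exceptional nodes occur at every girth.** Let $C_0$ be a covariance matrix whose inverse has the prescribed graph, and let $\mathbf u$ be the first unit vector. Then
$$S=C_0+(1+\cos2\pi\theta)\,C_0\mathbf u\mathbf u^TC_0$$
has memory one. Its inverse differs from $C_0^{-1}$ only in the $(1,1)$ entry, which is not constant. No edge at node 1 is static, so the set $\mathcal B$ in Theorem 5.3 cannot be omitted. We do not know whether the rate $q/g$ is optimal.

**Exponential decay is attainable.** On any graph with degrees in $[3,s]$, let
$$S^{-1}=I-\frac{2+\cos2\pi\theta}{6s}\,G .$$
The Neumann series gives $\|R[m]\|_\infty\le2^{1-|m|}$. The process therefore lies in $\mathcal M(s,1/(6s),8,2/3,2)$ and has $\varepsilon_q\le2^{2-q}$. Every edge has $\gamma_e=(2+\cos2\pi\theta)^2/(6s)^2$. The lower bound on $\varepsilon_q$ in Section 6 is thus sharp up to the constant in the exponent.
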